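# When other quantile levels lower the minimax risk of nonparametric quantile regression: a criterion read from the plug-in bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** The plug-in bandwidth $h_t$ of local linear quantile regression is computed from the curvature and the integrated squared sparsity at level $t$. We show that the curve $t\mapsto h_t$ also determines whether one quantile function can be estimated better with the help of the others. We consider a univariate covariate and a neighbourhood of a smooth reference model. In this neighbourhood the sparsity is nearly fixed, and the curvature of the departure from the reference is bounded at each level of a compact set. With $h_t$ computed from these bounds, the other levels leave the asymptotic minimax integrated squared error at level $\tau$ unchanged if and only if $h_t\le h_\tau\exp(|\operatorname{logit}t-\operatorname{logit}\tau|/5)$ for all $t$ in the set. In that case no estimator has asymptotic worst-case risk below 0.914 times the optimal AMISE of the Epanechnikov fit. If the inequality fails by a factor $\kappa$, the minimax constant falls strictly, but by a factor of at most $\kappa$, and this bound is sharp. For location–scale references, an explicit integral of the bandwidth curve gives the reduction up to universal constants.

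**Keywords** Quantile regression · Bandwidth · Minimax risk · Pinsker constant

**Mathematics Subject Classification** 62G08 · 62C20

## 1 Introduction

Quantile regression curves are usually reported together, but fitted and tuned one at a time. Their sampling errors are correlated, so it is natural to ask what is lost by treating them separately.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $g$ on $[0,1]$. Let $q_t(x)$ be the conditional $t$-quantile of $Y$ given $X=x$. The risk of an estimator of $q_\tau$ is

$$\operatorname{MISE}(\hat q)=\mathbb E\int(\hat q-q_\tau)^2g .$$

For the local linear estimator with kernel $K$, the dominant terms of this risk (the AMISE) involve two functionals; see Fan et al. (1994) and Yu and Jones (1998). They are the curvature $\vartheta_t=\int(\partial_x^2q_t)^2g\,dx$ and the integrated squared sparsity $S_t=\int(\partial_tq_t)^2dx$. With $R(K)=\int K^2$ and $\mu_2(K)=\int u^2K(u)\,du$, the optimal bandwidth at level $t$ is

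$$h_t=\left[\frac{R(K)\,t(1-t)\,S_t}{n\,\mu_2(K)^2\,\vartheta_t}\right]^{1/5},\tag{1}$$

and at level $\tau$ it gives

$$\operatorname{AMISE}^*=\tfrac54\{R(K)^4\mu_2(K)^2\}^{1/5}\,\vartheta_\tau^{1/5}\{\tau(1-\tau)S_\tau\}^{4/5}n^{-4/5}.\tag{2}$$

Yu and Jones (1998) obtained the dependence of $h_t$ on $t$ by assuming homoscedastic normal errors. Conde-Amboage and Sánchez-Sellero (2019) estimated both functionals nonparametrically at each level, so that their selector can follow a general curve $t\mapsto h_t$. A better selector could approach (1) faster, but it would still aim at the value (2).

This work asks how far (2) itself can be lowered, by any estimator, when the curvature is bounded and the sparsity is given at a whole set of levels. The answer can be read from the curve (1). Theorem 1 gives a necessary and sufficient condition for the other levels to lower the minimax constant, and a sharp limit on the reduction. Theorem 2 gives the order of the reduction for location–scale references.

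Two lines of earlier work are close. Exact minimax constants for a single curve go back to Pinsker (1980). They were obtained for regression by Golubev and Nussbaum (1990), and under heteroscedasticity by Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2010). Cai and Zhou (2009) reduced median regression with identically distributed symmetric errors to the Gaussian case.

The second line combines quantile levels, as in Kai et al. (2010) and Zhao and Xiao (2014). Their gains come from a location or location–scale structure that ties the quantile curves together exactly. Here the departures of the curves from a reference need not have a common shape, and the conclusion can be the opposite. For example, with normal errors and the same curvature bound at all levels, there is no gain at all. We know of no earlier criterion or bound of this kind.

Section 2 states the results, Section 3 applies them to standard models, and Section 4 concludes. All proofs are in the Appendix.

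## 2 Limits on the improvement

### 2.1 Models and minimax constant

The following conditions are assumed throughout.

- **C1** The density $g$ is continuous and positive on $[0,1]$.
- **C2** The set of levels $T\subset(0,1)$ is compact and contains $\tau$. The function $t\mapsto\vartheta_t$ is continuous and positive on $T$. A compact interval $T^+\subset(0,1)$ contains $T$ in its interior.
- **C3** The reference quantile function $q^0_t(x)$ is twice continuously differentiable on $(0,1)\times[0,1]$, and $s_t(x)=\partial_tq_t^0(x)>0$.

From now on $\vartheta_t$ is a prescribed bound, $S_t=\int_0^1s_t(x)^2dx$, and (1) and (2) are evaluated at these values. The ratios $h_t/h_\tau$ depend on neither $n$ nor $K$.

Let $\mathcal P_\epsilon$ consist of the laws with design density $g$ for which $\Delta=q-q^0$ is twice continuously differentiable on $T^+\times[0,1]$, satisfies there

$$|\partial_t\Delta|\le\epsilon,\qquad |\Delta|,\ |\partial_x\Delta|,\ |\partial_t^2\Delta|\le1,$$

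and obeys

$$\int(\partial_x^2\Delta_t)^2g\,dx\le\vartheta_t\qquad\text{for all }t\in T.\tag{3}$$

Write $\mathcal R_n(\epsilon)=n^{4/5}\inf_{\hat q}\sup_{\mathcal P_\epsilon}\operatorname{MISE}(\hat q)$, where the infimum is over all estimators.

**Remark 1** If $q^0$ is linear in $x$, then (3) bounds the curvature of $q_t$ itself. In that case (2) is, up to a factor $1+O(\epsilon)$, the supremum of the optimal AMISE over the class, whatever the bounds at the other levels. It is approached by the models $q^0_{t+u(t)\omega^{-2}\cos\omega x}(x)$, with $u$ a narrow bump at $\tau$ and $\omega$ large. The comparison has to be made in the worst case, because at one fixed, smoother model a higher-order fit beats the rate $n^{-4/5}$.

Let $H$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have $\|v\|^2=\int v'(t)^2dt<\infty$. A *field* is a measurable map $(x,\omega)\mapsto v_{x,\omega}\in H$ on $[0,1]\times(0,\infty)$. It describes how the quantile levels are perturbed at location $x$ and frequency $\omega$. With $\langle F\rangle=\pi^{-1}\int_0^1\int_0^\infty F\,d\omega\,dx$, put

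$$A(v)=\Big\langle\frac{s_\tau(x)^2v_{x,\omega}(\tau)^2}{1+\|v_{x,\omega}\|^2}\Big\rangle,\qquad C_t(v)=\big\langle\omega^4s_t(x)^2v_{x,\omega}(t)^2\big\rangle .$$

A field is *feasible* if $C_t(v)\le\vartheta_t$ for all $t\in T$. Let $\Psi(T)$ be the supremum of $A$ over feasible fields.

**Proposition 1** *For every $\epsilon>0$, $\liminf_n\mathcal R_n(\epsilon)\ge\Psi(T)$. Moreover, $\lim_{\epsilon\to0}\limsup_n\mathcal R_n(\epsilon)=\Psi(T)$.*

This is a version of Pinsker's theorem with one constraint per level, and its proof follows established methods. When only the level $\tau$ is constrained, it gives the classical value

$$\Psi_0:=\Psi(\{\tau\})=c_P\,\vartheta_\tau^{1/5}\{\tau(1-\tau)S_\tau\}^{4/5},\qquad c_P=5^{1/5}\Big(\frac2{3\pi}\Big)^{4/5}=0.3992\ldots\tag{4}$$

Our object of study is the ratio $\mathcal E=\Psi(T)/\Psi_0\le1$.

### 2.2 The criterion

Define

$$r_t^2=e^{-|\operatorname{logit}t-\operatorname{logit}\tau|},\qquad \kappa_t=r_t^{2/5}\,\frac{h_t}{h_\tau},\qquad \kappa^*=\max_{t\in T}\kappa_t\ge1 .$$

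Here $r_t$ is the asymptotic correlation between the sample quantiles of orders $t$ and $\tau$.

**Theorem 1**

*(a) $\mathcal E=1$ if and only if $\kappa^*=1$, that is,*

$$h_t\le h_\tau\exp\{|\operatorname{logit}t-\operatorname{logit}\tau|/5\}\qquad\text{for all }t\in T.\tag{5}$$

*(b) Always $\mathcal E\ge1/\kappa^*$. For each $y\ge1$, the infimum of $\mathcal E$ over the problems satisfying C1–C3 with $\kappa^*=y$ equals $1/y$.*

Thus there is no gain at any level of $T$ exactly when $\log h_t$ is $1/5$-Lipschitz as a function of $\operatorname{logit}t$. There is never a gain at the level with the largest bandwidth.

For the Epanechnikov kernel, the numerical constant in (2) is $0.4363\ldots$, and $c_P$ is $0.9148\ldots$ times this number. Proposition 1 and Theorem 1 therefore give, for every $\epsilon>0$,

$$\liminf_{n\to\infty}\ \frac{\inf_{\hat q}\sup_{\mathcal P_\epsilon}\operatorname{MISE}(\hat q)}{\operatorname{AMISE}^*}\ \ge\ \frac{0.914}{\kappa^*}.\tag{6}$$

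Under (5), no choice of bandwidth, kernel or combination of levels can save as much as 9% of (2) in the worst case.

### 2.3 Size of the gain

The number $\kappa^*$ records how badly (5) fails. The gain also depends on how close to $\tau$ it fails. For $y\ge1$ let

$$D(y)=\min\{1-r_t^2:\ t\in T,\ \kappa_t\ge y\},$$

with $D(y)=1$ if there is no such level, and put

$$\Gamma=\int_1^\infty D(y)^{4/5}\,\frac{dy}{y^2}.$$

Then $1/\kappa^*\le\Gamma\le1$, and $\Gamma=1$ exactly when (5) holds. We call the reference *location–scale* if $s_t(x)/s_\tau(x)$ does not depend on $x$.

**Theorem 2** *Always $\mathcal E\ge\Gamma/6$. If the reference is location–scale, then*

$$\Gamma/6\le\mathcal E\le11\,\Gamma,\tag{7}$$

*and, for every $t\in T\setminus\{\tau\}$,*

$$\mathcal E^{1/2}\le(1+\kappa_t^{-5/2})^{1/5}(1-r_t^2)^{2/5}+\kappa_t^{-1/2}.\tag{8}$$

**Remark 2** One auxiliary level may be far from enough. Take a location–scale reference and $M\ge2$. Let $T$ consist of $\tau$ and the levels $t>\tau$ with $M^{-5/4}\le1-r_t^2\le1/2$, and choose $\vartheta_t$ at those levels so that $\kappa_t=M(1-r_t^2)^{4/5}$. Then $\mathcal E\asymp\Gamma\asymp(\log M)/M$. If only $\tau$ and one other level $t$ are kept, then $\Gamma=(\kappa_t-1)/M+1/\kappa_t\ge M^{-1/2}$.

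### 2.4 An estimator that realises the gain

Fix a finite set $T'\subset T$ containing $\tau$, and split $[0,1]$ into $B$ equal blocks. On a block $I$, let $(e_k)_{k\ge1}$ be the orthonormal eigenfunctions of $d^4/dx^4$ with free ends. Their nondecreasing eigenvalues $m_k$ satisfy

$$m_k\sim(\pi Bk)^4,\qquad\int_I(\phi'')^2=\sum_km_k\Big(\int_I\phi e_k\Big)^2\quad\text{for }\phi\in C^2(I);\tag{9}$$

see Courant and Hilbert (1953, Chap. V). The estimator is built in three steps.

1. Split the sample into halves $a=1,2$, and split $[0,1]$ into $N=B\lceil\sqrt n\rceil$ equal bins. Let $Z_t^a(x)$ be the sample $t$-quantile of the responses of half $a$ in the bin containing $x$. Truncate it to $[-\log n,\log n]$, and set it to zero for an empty bin.

2. On each block form the vectors $Z_k^a=(\int_IZ_t^ae_k)_{t\in T'}$ and $\bar Z_k=(Z_k^1+Z_k^2)/2$. With $\ell=\lceil n^{1/5}/\log n\rceil$, form the groups $\mathcal K_l=\{k:l\ell<k\le(l+1)\ell\}$ for $0\le l\le\log^2n$.

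3. Estimate $\int_Iq_\tau e_k$ by $\bar Z_{k,\tau}$ in $\mathcal K_0$, and by zero beyond the last group. In each other group use $\hat w^\top\bar Z_k$, where $\hat w$ minimises over $|w|\le\log n$ the criterion
$$\sum_{k\in\mathcal K_l}\big\{(w^\top\bar Z_k)^2-(w^\top Z_k^1)Z^2_{k,\tau}-(w^\top Z_k^2)Z^1_{k,\tau}\big\}.$$

Step 1 follows the binned medians of Brown et al. (2008). Step 3 is a vector version of the blockwise shrinkage of Efromovich and Pinsker (1984). Given $T'$ and $B$, the estimator uses none of $g$, $q^0$ and $\vartheta$. We prove that

$$\limsup_{B\to\infty,\ \epsilon\to0}\ \limsup_{n\to\infty}\ n^{4/5}\sup_{\mathcal P_\epsilon}\operatorname{MISE}(\hat q)\le\Psi(T'),\tag{10}$$

and that $\Psi(T')\to\Psi(T)$ as $T'$ becomes dense in $T$. Under (5), the choice $T'=\{\tau\}$ is already optimal.

## 3 Examples

**Equal curvature at all levels.** Take a location–scale reference with error distribution $F$ and density $f$, and let $\vartheta_t$ be constant. Write $f_t=f(F^{-1}(t))$. Then

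$$\kappa_t^{5/2}=\frac{f_\tau/\tau}{f_t/t}\quad(t<\tau),\qquad \kappa_t^{5/2}=\frac{f_\tau/(1-\tau)}{f_t/(1-t)}\quad(t>\tau).$$

So (5) holds for all $\tau$ and $T$ if and only if $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. These are the bi-log-concave distributions of Dümbgen et al. (2017). They include the normal, uniform, exponential, $\mathrm{Beta}(5,1)$ and $\chi_2^2$ errors considered by Conde-Amboage and Sánchez-Sellero (2019). For all of them, (6) holds with $\kappa^*=1$.

In particular, the bandwidth curve of Yu and Jones (1998) always satisfies (5). A possible gain can only be detected by a selector that lets the data determine how $h_t$ varies with $t$.

**Heavy tails.** For Student errors with two degrees of freedom, $f_t/(1-t)=(2t)^{3/2}(1-t)^{1/2}$, which decreases for $t>3/4$. With equal curvature bounds and $\tau\ge3/4$, any higher level in $T$ makes $\mathcal E<1$.

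**Curvature that depends on the level.** Model 5 of Conde-Amboage and Sánchez-Sellero (2019), with normal errors, has

$$q_t(x)=\{1+\Phi^{-1}(t)\}\sin(5\pi x)+2\Phi^{-1}(t).$$

Its curvature vanishes at $t_0=\Phi(-1)$. Take this model as reference, let $\vartheta_t$ be its curvature plus $\delta>0$, and suppose that $t_0\in T$ and $\tau=1/4$. Then $r_{t_0}^2=0.5657\ldots$, and $\kappa_{t_0}\to\infty$ as $\delta\to0$. By (8),

$$\limsup_{\delta\to0}\mathcal E\le(1-r_{t_0}^2)^{4/5}<0.52 .$$

For these curvature and sparsity profiles, one nearly flat quantile curve almost halves the minimax risk at the lower quartile.

## 4 Conclusions and extensions

Over the classes $\mathcal P_\epsilon$, the plug-in bandwidths at the different levels decide whether the levels should be pooled. Under (5), the AMISE targeted by the plug-in rule is within 9% of the minimax risk. When (5) fails, pooling lowers the minimax constant, and the reduction can be arbitrarily large.

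These are first-order, worst-case statements for a fixed compact set of levels. The constants in (7) have not been optimised, and the upper bounds in Theorem 2 are proved only for location–scale references. We have not studied the finite-sample behaviour of the estimator in Section 2.4, or levels that approach 0 or 1.

## Appendix: Proofs

### Preliminaries

The reproducing kernel of $H$ is $G(t,t')=\min(t,t')-tt'$. Let $u_t=G(\cdot,t)/G(t,t)$, the tent with peak 1 at $t$, and let $\sigma^2=\tau(1-\tau)$. Then

$$\|u_\tau\|=1/\sigma,\qquad v(\tau)^2\le\sigma^2\|v\|^2,\qquad r_t^2=\frac{G(t,\tau)^2}{G(t,t)\,\sigma^2}=u_t(\tau)u_\tau(t).$$

Formula (1) therefore gives

$$\vartheta_t=\vartheta_\tau\,\frac{S_t}{S_\tau}\,u_\tau(t)^2\,\kappa_t^{-5}.\tag{11}$$

We also use the elementary identity

$$\sup_{z\ge0}\Big\{\frac{a^2z}{1+z}-b^2z\Big\}=(a-b)_+^2\qquad(a,b\ge0).\tag{12}$$

The next lemma is Pinsker's calculation.

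**Lemma 1** *For $b,c>0$ put $W^5=15\pi c/(2b^2S_\tau)$ and $\psi(b,c)=c_Pc^{1/5}(b^2S_\tau)^{4/5}$.*

*(i) If a field satisfies $v(\tau)^2\le b^2\|v\|^2$ everywhere and $C_\tau(v)\le c$, then $A(v)\le\psi(b,c)$.*

*(ii) Let $u\in H$ satisfy $u(\tau)=1$ and $\|u\|\le1/b$, and put $v_{x,\omega}=b(W^2/\omega^2-1)_+^{1/2}u$. Then $C_t(v)=c\,u(t)^2S_t/S_\tau$ and $A(v)\ge\psi(b,c)$. The frequencies in $(W/2,W]$ alone contribute at least $\frac5{16}\psi(b,c)$ to $A(v)$.*

*Proof* Note that $\psi(b,c)=2b^2S_\tau W/(3\pi)$. In (i), identity (12) gives

$$\frac{v(\tau)^2}{1+\|v\|^2}-\frac{\omega^4}{W^4}v(\tau)^2\le b^2\Big(1-\frac{\omega^2}{W^2}\Big)_+^2.\tag{13}$$

Multiplying by $s_\tau^2$ and integrating yields $A(v)\le cW^{-4}+8b^2S_\tau W/(15\pi)=\psi(b,c)$.

In (ii), the formula for $C_t$ follows by direct integration. The integrand of $A$ is at least $s_\tau^2b^2(1-\omega^2/W^2)_+$. Finally, $\int_0^1(1-z^2)dz=2/3$ and $\int_{1/2}^1(1-z^2)dz=5/24$. ∎

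Taking $b=\sigma$, $c=\vartheta_\tau$ and $u=u_\tau$ proves (4), with $\Psi_0=\psi(\sigma,\vartheta_\tau)$.

### Derivation of Theorem 2

**Dyadic form.** Put $D_j=D(2^j)$ for $j\ge1$. This sequence is nondecreasing. It is positive because $\kappa_t$ is continuous and $\kappa_\tau=1$. The sum $\Gamma'=\sum_{j\ge1}2^{-j}D_j^{4/5}$ satisfies $\Gamma\le\Gamma'\le2\Gamma$.

**Lower bound.** Let $t_j^-<\tau<t_j^+$ be the two solutions of $1-r_t^2=D_j$, taken to be 0 and 1 if $D_j=1$. Let $\tilde u_j$ be the tent on $[t_j^-,t_j^+]$ with peak 1 at $\tau$. Then $0\le\tilde u_j\le u_\tau$. Moreover, if $t\in T$ and $\tilde u_j(t)>0$, then $\kappa_t<2^j$.

The definition of $r_t$ gives

$$\tau-t_j^-=D_j\tau(1-t_j^-)\ge D_j\sigma^2,\qquad t_j^+-\tau=D_j(1-\tau)t_j^+\ge D_j\sigma^2.$$

Hence $\|\tilde u_j\|^2\le2/(D_j\sigma^2)$. Apply Lemma 1(ii) to $\tilde u_j$ with

$$b_j^2=D_j\sigma^2/2,\qquad c_j=\tfrac{31}{32}\,2^{-5j}\vartheta_\tau .$$

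The corresponding cutoffs satisfy $W_{j+1}\le W_j/2$, so the bands $(W_j/2,W_j]$ are disjoint. Let $v$ equal the $j$th field on the $j$th band, and zero elsewhere. For $t\in T$,

$$C_t(v)\le\frac{S_t}{S_\tau}u_\tau(t)^2\sum_{j:\,2^j>\kappa_t}c_j\le\frac{S_t}{S_\tau}u_\tau(t)^2\,\vartheta_\tau\kappa_t^{-5}=\vartheta_t,$$

by (11). So $v$ is feasible, and

$$\mathcal E\ge\tfrac5{16}\big(\tfrac{31}{32}\big)^{1/5}2^{-4/5}\,\Gamma'\ge\Gamma/6 .$$

**Splitting at a level.** Now let the reference be location–scale, and let $v$ be feasible. For $t\in T$, write $v=v^1+v^2$ with $v^2=v(t)u_t$. Since $v^1(t)=0$, the two parts are orthogonal in $H$, and

$$v^1(\tau)=\big(v^1,\ G(\cdot,\tau)-G(t,\tau)u_t\big)_H .$$

The second argument has squared norm $\sigma^2(1-r_t^2)$. Also $s_\tau(x)^2/S_\tau=s_t(x)^2/S_t$. Together with (11), these facts give

$$v^1(\tau)^2\le\sigma^2(1-r_t^2)\|v^1\|^2,\qquad C_\tau(v^2)=u_t(\tau)^2\frac{S_\tau}{S_t}C_t(v)\le\vartheta_\tau\kappa_t^{-5}.\tag{14}$$

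**Proof of (8).** Minkowski's inequality gives $C_\tau(v^1)\le(1+\kappa_t^{-5/2})^2\vartheta_\tau$. Since $\|v\|\ge\|v^1\|$ and $\|v\|\ge\|v^2\|$, it also gives $A(v)^{1/2}\le A(v^1)^{1/2}+A(v^2)^{1/2}$. Apply Lemma 1(i) to $v^1$ with $b^2=\sigma^2(1-r_t^2)$, and to $v^2$ with $b=\sigma$. The result is (8).

**Upper bound in (7).** Let $J\ge0$ be the largest integer with $2^J\le\kappa^*$, so that $D_{J+1}=1$. For $1\le j\le J$, let $t_j$ attain the minimum defining $D_j$. Put $t_0=\tau$ and $D_0=0$. With $a=2.2$ and $W_*^5=\vartheta_\tau/(\sigma^2S_\tau)$, define the decreasing sequence

$$V_{-1}=\infty,\qquad V_j=a\,W_*\,2^{-j}D_{j+1}^{-1/5}\quad(0\le j\le J).$$

For $\omega\in[V_j,V_{j-1})$, split $v$ at the level $t_j$. By (14),

$$\frac{|v(\tau)|}{(1+\|v\|^2)^{1/2}}\le\sigma D_j^{1/2}+|v^2(\tau)|.$$

The integral of $s_\tau^2v^2(\tau)^2$ over this band, in the sense of $\langle\cdot\rangle$, is at most $V_j^{-4}2^{-5j}\vartheta_\tau$. For $\omega<V_J$, the left side of the display is at most $\sigma=\sigma D_{J+1}^{1/2}$. By Minkowski's inequality,

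$$A(v)^{1/2}\le\Big(\frac{\sigma^2S_\tau}\pi\sum_{j=0}^JD_{j+1}V_j\Big)^{1/2}+\Big(\vartheta_\tau\sum_{j=0}^JV_j^{-4}2^{-5j}\Big)^{1/2}.$$

We have $\sigma^2S_\tau W_*=\vartheta_\tau W_*^{-4}=\Psi_0/c_P$ and $\sum_{j=0}^J2^{-j}D_{j+1}^{4/5}\le2\Gamma'\le4\Gamma$. Therefore

$$\mathcal E\le\frac4{c_P}\big(\sqrt{a/\pi}+a^{-2}\big)^2\,\Gamma\le11\,\Gamma.\qquad∎$$

### Derivation of Theorem 1

**Part (b).** Use Lemma 1(ii) with $u=u_\tau$, $b=\sigma$ and $c=\vartheta_\tau(\kappa^*)^{-5}$. The field is feasible by (11), so $\mathcal E\ge1/\kappa^*$.

For sharpness, take a homoscedastic reference and $T=\{\tau,t\}$, and choose $\vartheta_t$ so that $\kappa_t=y$. As $t\to\tau$ we have $r_t\to1$, and (8) gives $\limsup\mathcal E\le1/y$.

**Part (a).** If $\kappa^*=1$, part (b) gives $\mathcal E=1$.

Conversely, suppose that feasible fields $v_m$ satisfy $A(v_m)\to\Psi_0$. Take $b=\sigma$ and $c=\vartheta_\tau$ in Lemma 1. Let $d_m\ge0$ be the right side of (13) minus its left side, evaluated at $v_m$. The calculation after (13) shows that

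$$\langle s_\tau^2d_m\rangle=\Psi_0-A(v_m)-W^{-4}\{\vartheta_\tau-C_\tau(v_m)\}\le\Psi_0-A(v_m)\to0 .$$

Along a subsequence, $d_m\to0$ for almost every $(x,\omega)$.

Fix such a point with $\omega<W$. Write $v_m=p_mu_\tau+v_m^\perp$, with $p_m=v_m(\tau)$. The left side of (13) is

$$\frac{p_m^2}{1+p_m^2/\sigma^2+\|v_m^\perp\|^2}-\frac{\omega^4}{W^4}p_m^2 .$$

The function $z\mapsto z/(1+z/\sigma^2)-\omega^4z/W^4$ is strictly concave, with its maximum at $z^*=\sigma^2(W^2/\omega^2-1)>0$. Thus $d_m\to0$ forces first $p_m^2\to z^*$, and then $\|v_m^\perp\|\to0$. It follows that $v_m(t)^2\to z^*u_\tau(t)^2$ for every $t$.

Fatou's lemma and Lemma 1(ii) now give

$$\vartheta_t\ge\liminf_mC_t(v_m)\ge\vartheta_\tau u_\tau(t)^2S_t/S_\tau\qquad(t\in T).$$

By (11), this says that $\kappa_t\le1$. ∎

### Derivation of Proposition 1 and (10)

**Step 1: duality.** Duality between least favourable signals and linear estimators is classical; see Pinsker (1980) and Donoho et al. (1990). For a finite nonnegative measure $\lambda$ on $T$, put

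$$L_\lambda(x,\omega,v)=\frac{s_\tau(x)^2v(\tau)^2}{1+\|v\|^2}-\omega^4\int s_t(x)^2v(t)^2\lambda(dt).$$

Optimising over the scale of $v$ with (12) gives

$$M_\lambda(x,\omega):=\sup_{v\in H}L_\lambda=\sup_{\|v\|\le1}\Big\{s_\tau(x)v(\tau)-\omega^2\Big(\int s_t(x)^2v(t)^2\lambda(dt)\Big)^{1/2}\Big\}_+^2 .\tag{15}$$

Let $\Lambda(\lambda)=\int\vartheta_t\,\lambda(dt)+\langle M_\lambda\rangle$.

Call a field *simple* if it takes values in $C_c^\infty(0,1)$, is constant on each of finitely many bounded rectangles, and vanishes elsewhere. Let $\Psi_s$ be the supremum of $A$ over simple fields with $C_t<\vartheta_t$ on $T$. We claim that

$$\Psi_s=\Psi(T)=\inf_\lambda\Lambda(\lambda).\tag{16}$$

The inequalities $\Psi_s\le\Psi(T)\le\Lambda(\lambda)$ are immediate.

For the converse, let $\mathcal C\subset\mathbb R\times C(T)$ be the closure of the set of pairs $(A(v),C_\cdot(v))$ with $v$ simple. This set is convex. Indeed, given two simple fields and $p\in(0,1)$, use the first where the fractional part of $m\omega$ is below $p$, use the second elsewhere, and let $m\to\infty$.

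For $z>\Psi_s$, the open convex set $\{(a,c):a>z,\ c<\vartheta\text{ on }T\}$ does not meet $\mathcal C$. The Hahn–Banach and Riesz theorems give $\alpha\ge0$ and $\lambda\ge0$, not both zero, such that

$$\alpha A(v)-\int C_t(v)\,\lambda(dt)\le\alpha z-\int\vartheta_t\,\lambda(dt)\qquad\text{for all simple }v.$$

Taking $v=0$ shows that $\alpha>0$, so we normalise to $\alpha=1$.

The supremum of the left side over simple fields is $\langle M_\lambda\rangle$. To see this, take a sequence $v_0=0,v_1,\dots$ in $C_c^\infty(0,1)$ that is dense in $H$. On a bounded range of $\omega$, uniform continuity lets a simple field approximate $\max_{i\le m}L_\lambda(x,\omega,v_i)$ uniformly. Monotone convergence in $m$ and in the range then gives the assertion. Hence $\Lambda(\lambda)\le z$, which proves (16).

Next, $\Psi(T')\to\Psi(T)$ as finite sets $T'\ni\tau$ become dense in $T$. Clearly $\Psi(T')\ge\Psi(T)$. Given $\lambda$, add an atom of mass $\eta$ at $\tau$. This raises $\Lambda$ by at most $\eta\vartheta_\tau$ and makes (15) vanish for $\omega^4\ge1/\eta$. Now move all mass to the nearest point of $T'$. The unit ball of $H$ is equicontinuous, so (15) converges pointwise and boundedly. Thus $\limsup\Psi(T')\le\Lambda(\lambda)+\eta\vartheta_\tau$, and (16) applies.

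**Step 2: lower bound.** We use localised trigonometric perturbations, in the manner of Golubev and Nussbaum (1990). Fix a simple field $v$ with $C_t(v)<\vartheta_t$ on $T$, and a small $\gamma>0$.

Partition $[0,1]$ into intervals $I$ on which $v$ does not depend on $x$, and on which $g$ and $s_t$, $t\in T$, vary by a factor of at most $1+\gamma$. Let $x_I$ be the left end of $I$, and let $g_I=g(x_I)$. Take a smooth function $0\le\chi\le1$ that vanishes near all endpoints and equals 1 outside a fraction $\gamma$ of each interval.

Let $\phi_j$ run through the normalised sines and cosines on the intervals $I$, with frequencies $\Omega_j=2\pi k/|I|$, $k\ge1$. Put $\omega_j=n^{-1/5}\Omega_j$, and let $v_j$ be the value of the field on $I$ at frequency $\omega_j$. Only $O(n^{1/5})$ of the $v_j$ are nonzero. For piecewise continuous $F$ with bounded support,

$$n^{-1/5}\sum_{j\text{ on }I}F(\omega_j)\to\frac{|I|}\pi\int_0^\infty F.\tag{17}$$

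Let the $\xi_j$ be independent, with a smooth compactly supported density whose second moment is at most 1 and whose Fisher information is at most $1+\gamma$. Define

$$\zeta(t,x)=\chi(x)\sum_j\frac{\xi_j}{\sqrt{ng_I}}\,v_j(t)\phi_j(x),\qquad q_t(x)=q^0_{t+\zeta(t,x)}(x).$$

Uniformly in $\xi$, the function $\zeta$ and its first two $t$-derivatives are $O(n^{-3/10})$. Also $\partial_x\zeta=O(n^{-1/10})$ and $\partial_x^2\zeta=O(n^{1/10})$. So for large $n$, the map $t\mapsto t+\zeta$ is an increasing bijection of $(0,1)$, and $q$ is a quantile function. All conditions defining $\mathcal P_\epsilon$ hold, except possibly (3).

To check (3), note that $\partial_x^2\Delta_t=s_t\,\partial_x^2\zeta+o(1)$ uniformly. The terms of $\partial_x^2\zeta$ that contain derivatives of $\chi$ are also $o(1)$. By orthonormality,

$$\int(\partial_x^2\Delta_t)^2g\le(1+\gamma)^3n^{-1/5}\sum_j\xi_j^2\omega_j^4s_t(x_I)^2v_j(t)^2+o(1).$$

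As $t$ varies, the right side is a bounded linear combination of finitely many fixed sums of independent bounded variables. By Hoeffding's inequality and (17), it is at most $(1+\gamma)^5C_t(v)+\gamma$ for all $t\in T$, except with probability $O(e^{-cn^{1/5}})$. For small $\gamma$, this bound is below $\vartheta_t$.

All the functions $q_\tau$ involved are uniformly bounded, so estimators may be truncated. The minimax risk is therefore at least the Bayes risk minus $o(n^{-4/5})$.

Observing $Y$ given $X=x$ is equivalent to observing $U+\zeta(U,x)$, with $U$ uniform. This variable has density $1/\{1+\partial_t\zeta(u,x)\}$ at the point $u+\zeta(u,x)$. Differentiating at a fixed point shows that the score for $\xi_j$ is

$$-(ng_I)^{-1/2}\chi(X)\phi_j(X)\{v_j'(U)+o(1)\}.$$

So the sample information for $\xi_j$ is at most $(1+\gamma)\|v_j\|^2+o(1)$.

For $\theta_j=\int q_\tau\phi_j$, we have $\int\chi\phi_j^2\ge1-2\gamma$, and hence

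$$\partial\theta_j/\partial\xi_j=\{1+O(\gamma)\}(ng_I)^{-1/2}s_\tau(x_I)v_j(\tau).$$

The van Trees inequality (Gill and Levit 1995) states that the Bayes squared error for a function of a scalar parameter is at least its squared mean derivative, divided by the sum of the mean sample information and the prior information. Apply it to $\theta_j$, conditionally on the other coordinates of $\xi$. By Bessel's inequality, the Bayes risk is at least

$$\frac{1-O(\gamma)}n\sum_j\frac{s_\tau(x_I)^2v_j(\tau)^2}{1+\|v_j\|^2}.$$

By (17), this is $n^{-4/5}\{A(v)-O(\gamma)-o(1)\}$. Letting $\gamma\to0$ and using (16) proves the lower bound.

**Step 3: binned quantiles.** Fix $T'$ and $B$. All bounds below are uniform over $\mathcal P_\epsilon$, $\epsilon\le1$. Write $Y_i=q_{U_i}(X_i)$, with uniform $U_i$ independent of the design.

Except with probability $O(ne^{-cn^{1/4}})$, every bin count is within a factor $1\pm n^{-1/8}$ of its mean, which is of order $\sqrt n$. The exceptional event is negligible, since the estimator has $L^2$ norm $O(\log^2n)$. We condition on a design outside this event.

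Consider a bin with left end $\bar x$ and $m$ observations from one half, and let $i=\lceil mt\rceil$. Suppose that $U_{(i)}\in T^+$, which fails with probability $O(e^{-cm})$. Monotonicity in the level and the bound on $\partial_xq$ show that at least $i$ responses lie below $q_{U_{(i)}}(\bar x)+C/N$. Likewise, at least $m-i+1$ lie above $q_{U_{(i)}}(\bar x)-C/N$. Thus $Y_{(i)}=q_{U_{(i)}}(\bar x)+O(1/N)$.

We have $\mathbb EU_{(i)}=t+O(1/m)$ and $\mathbb E(U_{(i)}-t)^4=O(m^{-2})$. A Taylor expansion in the level gives

$$Z_t^a=q_t+\eta_t^a+\delta_t^a,\qquad\mathbb E\int(\delta_t^a)^2=O(1/n),\tag{18}$$

where $\eta_t^a=\partial_tq_t(\bar x)(U_{(i)}-\mathbb EU_{(i)})$ on the bin. The vectors $\eta^a=(\eta_t^a)_{t\in T'}$ are centred, and independent across bins and halves.

Let $\Sigma(x)=(s_t(x)s_{t'}(x)G(t,t'))_{t,t'\in T'}$, which is positive definite. Uniform order statistics have covariance $G(\frac i{m+1},\frac{i'}{m+1})/(m+2)$. So on the bin, $\eta^a$ has covariance

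$$\frac{2N}{ng(\bar x)}\{\Sigma(\bar x)+O(\epsilon)+o(1)\}.$$

Put $\bar\eta=(\eta^1+\eta^2)/2$, and let $x_I$ be the left end of block $I$. Applying the Cauchy–Schwarz inequality in each bin gives, for $\phi\in L^2(I)$ and large $n$,

$$\operatorname{Var}\int_I(w^\top\bar\eta)\,\phi\le(1+\gamma)\,\frac{w^\top\Sigma(x_I)w}{n\,g(x_I)}\int_I\phi^2.\tag{19}$$

Here $\gamma\to0$ as $B\to\infty$ and $\epsilon\to0$. The same bound holds for each $\eta^a$, with an extra factor 2.

**Step 4: cost of choosing the weights.** Let $\theta_k=(\int_Iq_te_k)_{t\in T'}$. The loss in a group is $\sum_k(w^\top\bar Z_k-\theta_{k,\tau})^2$. It differs from the criterion of Section 2.4 by a term free of $w$, plus $w^\top\Xi$, where

$$\Xi=\sum_{k\in\mathcal K_l}\big\{Z_k^1(Z^2_{k,\tau}-\theta_{k,\tau})+Z_k^2(Z^1_{k,\tau}-\theta_{k,\tau})\big\}.$$

For $l\ge1$, relations (3), (9), (18) and (19) give

$$\mathbb E\sum_{k\in\mathcal K_l}|Z_k^a|^2=O(\ell^{-4}+\ell/n)=O(n^{-4/5}\log^4n).$$

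In $\Xi$, bound the $\eta$ terms by (19) and the independence of the halves. Bound the $\delta$ terms by the Cauchy–Schwarz inequality. This gives $\mathbb E|\Xi|=O(n^{-9/10}\log^2n)$.

The loss of $\hat w$ exceeds that of any admissible fixed $w$ by at most $2|\Xi|\log n$. Summed over the groups, the expected excess is $O(n^{-9/10}\log^5n)=o(n^{-4/5})$. It is therefore enough to exhibit good deterministic weights.

**Step 5: the weights.** Take a measure $\lambda$ on $T'$ with all masses $\lambda_t$ positive. By (16) applied to $T'$, we can make $\Lambda(\lambda)$ arbitrarily close to $\Psi(T')$. Let $\mathbf e$ be the coordinate vector of the level $\tau$.

The image of the unit ball of $H$ under $v\mapsto(s_t(x)v(t))_{t\in T'}$ is $\{\theta:\theta^\top\Sigma(x)^{-1}\theta\le1\}$. Formula (15) and the minimax theorem for bilinear forms give

$$M_\lambda(x,\omega)=\min\Big\{w^\top\Sigma(x)w:\ \sum_t(\mathbf e-w)_t^2/\lambda_t\le\omega^4\Big\}.$$

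In group $\mathcal K_l$, $l\ge1$, take the minimiser at $x=x_I$ and $\omega^4=n^{-4/5}m_{l\ell+1}$. These weights are bounded, because $w=\mathbf e$ satisfies the constraint.

For every $k>\ell$, the Cauchy–Schwarz inequality gives

$$\{(w-\mathbf e)^\top\theta_k\}^2\le n^{-4/5}m_k\sum_t\lambda_t\theta_{k,t}^2.$$

For large $n$ this also holds beyond the last group, where $w=0$ and $n^{-4/5}m_k\to\infty$.

The reference is fixed and $\ell\to\infty$, so its contribution to $\sum_{k>\ell}m_k\theta_{k,t}^2$ tends to zero. By (9), $n^{4/5}$ times the squared bias on $I$ is therefore at most

$$\sum_t\lambda_t\int_I(\partial_x^2\Delta_t)^2+o(1).$$

By (9) and (19), $n^{4/5}$ times the variance on $I$ is at most

$$\frac{1+\gamma}{\pi B\,g(x_I)}\int_0^\infty M_\lambda(x_I,\omega)\,d\omega+o(1).$$

The group $\mathcal K_0$ adds $O(\ell/n)$ to the risk, and the remainders in (18) add $O(n^{-1/2})$ to its square root. Both are negligible.

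Weight these bounds by $g$, sum over the blocks, and use (3). As $B\to\infty$ and $\epsilon\to0$, the resulting bound tends to $\Lambda(\lambda)$. This proves (10). Together with Steps 1 and 2, it proves Proposition 1. ∎
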